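# On the constant 1/5 in White's method for Markov games with the average reward criterion

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Tanaka and Wakuta [10] extended White's method of successive approximations [13] to zero-sum Markov games with compact state and action spaces, continuous reward and weakly continuous transitions. They assume that, from every initial state and under every pair of *Markov* policies, a fixed state $s_0$ is occupied after $m$ steps with probability at least $\alpha>0$. The size of $\alpha$ affects only their estimate of the speed of convergence.

We ask whether it is enough to impose this inequality on *stationary* policies. It turns out that the answer depends on the size of $\alpha$. For the games of [10], with the inequality imposed only on pure stationary pairs, we prove the following.

* If $\alpha\ge 1/5$, the method converges geometrically, whatever $m$ is (Theorem 1).
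* For every $\alpha>0$, the approximations approach a cycle whose length is bounded in terms of $\alpha$ alone (Theorem 2).
* For every $\alpha<1/5$, there are an $m$ and a game with 30 states for which the method does not converge. As $\alpha\to0$, the greatest length of a limit cycle, over all games and all $m$, is $2^{(1+o(1))/\alpha}$ (Theorem 3).

If the inequality holds for the Markov policies of one player against the randomized stationary policies of the other, then every $\alpha>0$ gives convergence (Theorem 4).

For finite problems with one player, Schweitzer and Federgruen [9] showed that aperiodicity of the stationary policies is enough, so no threshold appears. For finite games, Federgruen [4], van der Wal [11] and Akian, Gaubert, Naepels and Terver [2] obtain convergence by damping the iteration, or by giving every state a positive probability of being repeated. The condition of Lins [7] is of the same kind. Akian, Gaubert, Qu and Saadi [3] use the mean hitting times of $s_0$ to construct a different iteration. Here the method of [10] is left unchanged. Lemmens and Scheutzow [6] give the optimal bound on periods in terms of the number of states. We shall apply their theorem in a dimension determined by $\alpha$, although the state space may be infinite.

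## 2. Preliminaries

Throughout, (1) the state space $S$ and the action spaces $A$, $B$ are compact metric spaces, (2) the reward $r(s,a,b)$ is continuous, and (3) the transition law $q(\cdot|s,a,b)$ is weakly continuous in $(s,a,b)$. We extend $r$ and $q$ by integration to mixed actions $\mu\in P_A$, $\lambda\in P_B$. We write $\|v\|$ for the supremum norm and $\operatorname{sp}v=\max v-\min v$. For $v\in C(S)$ put

$$Tv(s)=\max_{\mu\in P_A}\min_{\lambda\in P_B}\Big\{r(s,\mu,\lambda)+\int v\,dq(\cdot|s,\mu,\lambda)\Big\},\qquad Hv(s)=\max_{a,b}\int v\,dq(\cdot|s,a,b).$$

The expression in braces is continuous in $(s,\mu,\lambda)$, the maximum and minimum may be interchanged, and $T$ and $H$ map $C(S)$ into itself; see [10, §2]. Both operators preserve order and commute with the addition of constants. Hence they are nonexpansive. Moreover,

$$Tv-Tw\le H(v-w). \tag{2.1}$$

The functional equation to be solved is

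$$d+h=Th,\qquad d\in\mathbb R,\quad h\in C(S). \tag{2.2}$$

Its solvability is assumed in [10]; here it will be proved. We use two known results.

**LEMMA 1.** *Let $X$ and $X'$ be compact metric spaces and let $F$ be continuous on $X\times X'$. Then the maximum and the minimum of $F(x,\cdot)$ are continuous in $x$, and each is attained along a Borel map from $X$ to $X'$.*

**LEMMA 2.** *Let $F:\mathbb R^M\to\mathbb R^M$ preserve the coordinatewise order and satisfy $F(\xi+c\mathbf 1)=F(\xi)+c\mathbf 1$ for all real $c$. Then every bounded orbit of $F$ converges to a periodic orbit, whose period is at most $\binom{M}{\lfloor M/2\rfloor}$.*

Lemma 1 is contained in Lemmas 2 and 3 of [10]. In Lemma 2 the convergence is due to Weller [12] and the bound to Lemmens and Scheutzow [6]; see also [1, §1 and Theorem 4.5].

## 3. Successive approximations under a stationary assumption

A stationary pair $(f,g)$ consists of Borel maps $f:S\to P_A$ and $g:S\to P_B$, used at every stage. It is *pure* if their values are point masses. Its $n$-step transition law is denoted by $q^{(n)}(\cdot|s,f,g)$.

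**ASSUMPTION.** *There are an integer $m\ge1$, a number $0<\alpha\le1$ and a state $s_0$ such that*

$$q^{(m)}(\{s_0\}|s,f,g)\ge\alpha \tag{3.1}$$

*for all $s\in S$ and all pure stationary pairs $(f,g)$.*

The Assumption is in force throughout this section. By the Markov property, (3.1) remains true when $m$ is replaced by any larger integer. Let $\tau$ be the first positive time at which the state is $s_0$. By the elementary renewal theorem, the Cesàro means of $q^{(n)}(\{s_0\}|s_0,f,g)$ tend to $1/E^{f,g}_{s_0}\tau$. Hence $E^{f,g}_{s_0}\tau\le1/\alpha$. We fix an integer $M\ge1$ such that

$$E^{f,g}_{s_0}\tau\le M+1\quad\text{for all pure stationary pairs }(f,g). \tag{3.2}$$

Any $M\ge1$ with $\alpha\ge1/(M+1)$ will do.

Starting from $v_0\in C(S)$, White's method is

$$V_n=Tv_{n-1},\qquad d_n=V_n(s_0),\qquad v_n=V_n-d_n\qquad(n\ge1). \tag{3.3}$$

The choice made in [10] is $v_0=T0$.

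We first estimate how long the two players together can avoid $s_0$. For a bounded lower semicontinuous function $w\ge0$, put

$$H_0w(s)=\sup_{a,b}\int_{S\setminus\{s_0\}}w\,dq(\cdot|s,a,b).$$

The integral is lower semicontinuous in $(s,a,b)$. Thus $H_0w$ is lower semicontinuous, and the supremum may be taken over a fixed dense sequence in $A\times B$. The operator $H_0$ is monotone, subadditive and positively homogeneous. The functions $\theta_n=H_0^n1$ therefore decrease with $n$ and satisfy $\theta_{n+k}\le\|\theta_k\|\theta_n$.

**LEMMA 3.** *We have $\|\theta_m\|\le1-(\alpha/m)^m$. Also $\theta_M(s_0)\le1-\eta$, where $\eta>0$ depends only on $m,\alpha,M$.*

**PROOF.** Fix $n\ge1$ and $0<\varepsilon\le1$, and put $G_i=\{\theta_i>1-\varepsilon^i\}$. Then $S=G_0\supset G_1\supset\dots\supset G_n$. For $s\in G_1$, let $i$ be the largest index with $s\in G_i$, and choose the first $(a,b)$ in the dense sequence such that

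$$\int_{S\setminus\{s_0\}}\theta_{i-1}\,dq(\cdot|s,a,b)>1-\varepsilon^i.$$

Outside $G_1$ use fixed actions. This defines a pure stationary pair. By Markov's inequality, the state following $s$ lies outside $G_{i-1}\setminus\{s_0\}$ with probability less than $\varepsilon$. Since the sets $G_i$ are nested,

$$P_s(\tau\le n)<n\varepsilon\qquad(s\in G_n). \tag{3.4}$$

For $n=m$ and $\varepsilon=\alpha/m$, (3.1) and (3.4) show that $G_m$ is empty. This is the first assertion.

Now take $n=M$ and $\varepsilon=\alpha/\{(m+1)M(M+1)\}$, and suppose that $s_0\in G_M$. Start the chain at $s_0$. By (3.2),

$$P(\tau>M+1)\le E(\tau-M-1)^+\le E(M+1-\tau)^+\le M\,P(\tau\le M).$$

Hence $P(\tau\ne M+1)<M(M+1)\varepsilon$. Choose $k\in\{m,m+1\}$ not divisible by $M+1$. A visit to $s_0$ at time $k$ requires one of the first $k$ excursions to have length different from $M+1$. This has probability less than $(m+1)M(M+1)\varepsilon=\alpha$, contrary to (3.1). So we may take $\eta=\varepsilon^M$. ∎

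Put $\kappa_n=\{1-(\alpha/m)^m\}^{\lfloor n/m\rfloor}$, with $\kappa_0=1$. Then $\|\theta_n\|\le\kappa_n$ and $K=\sum_{n\ge0}\kappa_n<\infty$.

**LEMMA 4.** *Let $w_k\in C(S)$ satisfy $w_{k+1}\le Hw_k$ for $k\ge0$. Then $\max w_k$ is nonincreasing. If $w_k(s_0)\le c$ for $0\le k<n$, then*

$$w_n\le c+(\max w_0-c)^+\,\theta_n .$$

**PROOF.** The first assertion is clear. For $k<n$ the function $(w_k-c)^+$ vanishes at $s_0$, so $(w_{k+1}-c)^+\le H_0(w_k-c)^+$. The second assertion follows by induction. ∎

The next lemma uses the familiar vanishing discount argument; compare [8] and, for finite games, [3].

**LEMMA 5.** *Equation (2.2) has exactly one solution $(d,h)$ with $h(s_0)=0$.*

**PROOF.** Suppose that $w\in C(S)$, $w(s_0)=0$ and $|w|\le c+H|w|$ with $c\ge0$. Then $H|w|=H_0|w|$, and iteration gives

$$\|w\|\le Kc. \tag{3.5}$$

For $0<\beta<1$, let $u^\beta$ be the fixed point of the contraction $v\mapsto T(\beta v)$. Put $h^\beta=u^\beta-u^\beta(s_0)$ and $d^\beta=(1-\beta)u^\beta(s_0)$. Then $|d^\beta|\le\|r\|$ and $d^\beta+h^\beta=T(\beta h^\beta)$. From (2.1) and (3.5) we obtain first $\|h^\beta\|\le2K\|r\|$, and then

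$$\|h^\beta-h^{\beta'}\|\le K\big(|d^\beta-d^{\beta'}|+2K\|r\|\,|\beta-\beta'|\big).$$

Choose a sequence $\beta\uparrow1$ along which $d^\beta$ converges. Then $h^\beta$ converges uniformly, and the limits solve (2.2). Every solution has $d=\lim T^n0/n$, and (3.5) with $c=0$ shows that $h$ is unique. ∎

Put $x_n=T^nv_0-h-nd$. Then

$$v_n-h=x_n-x_n(s_0),\qquad |d_{n+1}-d|\le\|v_n-h\|\le\operatorname{sp}x_n\qquad(n\ge1). \tag{3.6}$$

By (2.1), for all $k,l\ge0$,

$$x_{k+1}-x_{l+1}\le H(x_k-x_l),\qquad x_{k+1}\le Hx_k,\qquad -x_{k+1}\le H(-x_k). \tag{3.7}$$

These inequalities are preserved if we delete initial terms, add a constant, or multiply by a positive number. They imply that $\max x_n$ is nonincreasing and $\min x_n$ is nondecreasing. We call any sequence in $C(S)$ *admissible* if it satisfies (3.7) and $0\le x_n\le1$.

We shall study admissible sequences through their values at $s_0$, for all games at once. Let $\mathcal G$ be the class of games satisfying (3.1) and (3.2) with the given $m,\alpha,M$. Let $Y$ consist of those $y\in[0,1]^{\mathbb Z}$ with the following property: for all $k\in\mathbb Z$, $L\ge0$ and $\delta>0$, some game in $\mathcal G$ has an admissible sequence with

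$$|x_n(s_0)-y_{k+n}|\le\delta\qquad(0\le n\le L).$$

The set $Y$ is compact in the product topology and invariant under translations of the index.

For a bounded sequence $y=(y_k)_{k\in\mathbb Z}$, put

$$c_j=\sup_k\,(y_k-y_{k+j})\qquad(j\in\mathbb Z).$$

We say that $y$ has *property* $(W_M)$ if, for every $j$, this supremum is attained in every interval of $M$ consecutive integers.

**LEMMA 6.** *Every nonempty closed translation-invariant set $Z\subset Y$ contains a periodic sequence with property $(W_M)$ and least period at most $\binom{M}{\lfloor M/2\rfloor}$.*

**PROOF.** By compactness we may suppose that $Z$ is minimal among such sets. Fix $j$ and let $c=\max_{y\in Z}(y_0-y_j)$. For $y\in Z$ put $\omega_k=y_k-y_{k+j}$, so that $\omega_k\le c$. We claim that

$$\omega_k\le(1-\eta)c+\eta c',\qquad\text{where }c'=\max_{1\le i\le M}\omega_{k-i}. \tag{3.8}$$

Given $L$ and $\delta$, approximate a long segment of $y$ by an admissible sequence, and take the difference of two translates of that sequence. This gives functions $w_n$ with $w_{n+1}\le Hw_n$, $\|w_n\|\le1$ and

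$$|w_n(s_0)-\omega_{k-M-L+n}|\le\delta\qquad(0\le n\le L+M).$$

Lemma 4 gives $w_L\le c+\delta+2\kappa_L$. Applying it again from the index $L$, and using Lemma 3, we get

$$w_{L+M}(s_0)\le c'+\delta+(1-\eta)(c-c'+2\kappa_L).$$

Letting $L\to\infty$ and $\delta\to0$ proves (3.8).

By (3.8), $\omega_k=c$ implies $\omega_{k-i}=c$ for some $1\le i\le M$. Take $y\in Z$ with $\omega_0=c$. Any limit point of the translates $(y_{k-n})_k$, as $n\to\infty$, has differences that attain $c$ in every interval of length $M$. The members of $Z$ with this property form a closed invariant set, which equals $Z$ by minimality. As $j$ was arbitrary, every $y\in Z$ has property $(W_M)$.

Fix such a $y$. Put $\xi_k=(y_k,\dots,y_{k+M-1})$, and let $t(\xi)$ be the largest coordinate of $\xi\in\mathbb R^M$. Property $(W_M)$ gives

$$t(\xi_k-\xi_l)=c_{l-k}=t(\xi_{k+1}-\xi_{l+1}). \tag{3.9}$$

As in McShane's extension of Lipschitz functions, define coordinatewise

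$$F(\xi)=\inf_{l\in\mathbb Z}\{\xi_{l+1}+t(\xi-\xi_l)\mathbf 1\}.$$

This map satisfies the hypotheses of Lemma 2, and $F(\xi_k)=\xi_{k+1}$ by (3.9). Hence $\|\xi_{k+p}-\xi_k\|\to0$ as $k\to\infty$, for some $1\le p\le\binom{M}{\lfloor M/2\rfloor}$. By (3.9) this norm does not depend on $k$, so $y$ has period $p$. ∎

For $M=4$ the period in Lemma 6 is at most 6. The next two lemmas leave only the period 1.

**LEMMA 7.** *No member of $Y$ has least period $2$, $3$ or $4$.*

**PROOF.** Suppose that $y\in Y$ has least period $p\in\{2,3,4\}$. The numbers $c_j$ are nonnegative and $p$-periodic in $j$, and $c_0=0<c_1$. Choose $j$ so that $c_j$ is maximal and $c_{j-1}$ is not. Then

$$\gamma=2c_j-c_{j-1}-c_{j+1}>0.$$

Let $\delta>0$. Choose a multiple $L$ of $p$ with $\kappa_L\le\delta/2$, and an admissible sequence with $|x_n(s_0)-y_n|\le\delta/4$ for $0\le n\le L+p$. Lemma 4, applied to $w_n=x_{k+n}-x_{l+n}$, gives

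$$x_{L+k}-x_{L+l}\le c_{l-k}+\delta\qquad(0\le k,l\le p).$$

In particular $\|x_{L+p}-x_L\|\le\delta$. Put $z_k=x_{L+k}$ for $0\le k<p$, and read the indices modulo $p$. Then

$$z_k-z_l\le c_{l-k}+\delta,\qquad z_{k+1}-z_{l+1}\le H(z_k-z_l)+2\delta.$$

Consider the continuous functions $e_k=c_j+\delta-z_k+z_{k+j}\ge0$ and $e=\min_ke_k$. We have $e(s_0)\le2\delta$, and

$$e_k+e_{k+1}=2c_j+2\delta-(z_k-z_{k+j+1})-(z_{k+1}-z_{k+j})\ge\gamma, \tag{3.10}$$

$$\min_{a,b}\int e_{k-1}\,dq(\cdot|s,a,b)\le e_k(s)+2\delta. \tag{3.11}$$

Let $k(s)$ be the first index with $e_k(s)=e(s)$. By Lemma 1, there is a pure stationary pair which at each $s$ attains the minimum in (3.11) for $k=k(s)$. Let $X_n$ be its chain started at $s_0$, and put $k_n=k(X_n)$. By induction,

$$E\,e(X_{n+1})\le E\,e_{k_n-1}(X_{n+1})\le E\,e(X_n)+2\delta\le2(n+2)\delta.$$

Hence, outside an event of probability at most $4(m+1)(m+2)\delta/\gamma$,

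$$e_{k_{n+1}}(X_{n+1})\le e_{k_n-1}(X_{n+1})<\gamma/2\qquad(0\le n\le m). \tag{3.12}$$

When (3.12) holds, (3.10) shows that $k_{n+1}-(k_n-1)\not\equiv\pm1\pmod p$. This difference is therefore divisible by $p'$, where $p'=3$ if $p=3$ and $p'=2$ if $p=2$ or $4$. Thus $k_n\equiv k_0-n\pmod{p'}$ for $n\le m+1$.

Choose $n\in\{m,m+1\}$ not divisible by $p'$. Then (3.12) implies $X_n\ne s_0$, and so $\alpha\le4(m+1)(m+2)\delta/\gamma$. This is false for small $\delta$. ∎

**LEMMA 8.** *No sequence with property $(W_4)$ has least period $5$ or $6$.*

**PROOF.** Suppose that $y$ is such a sequence, with least period $p$, normalized so that $\min y=0$ and $\max y=1$. Let $I_j\subset\mathbb Z_p$ be the set where $y_k-y_{k+j}=c_j$. It meets every four consecutive residues, so

$$|I_j|\ge2\quad\text{for every }j. \tag{3.13}$$

Let $p=5$, and let $U$ and $U'$ be the sets of residues where $y=1$ and $y=0$, respectively. For $k\in U$ and $l\in U'$ we have $I_{l-k}=U\cap(U'-l+k)$. By (3.13), both $U$ and $U'$ have at least two elements, so one of them has exactly two. Since $1-y$ also has property $(W_4)$, we may suppose that $U=\{k,k'\}$. Then (3.13) gives $l+k'-k\in U'$ for every $l\in U'$. This forces $U'=\mathbb Z_5$, which is impossible.

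Let $p=6$, and let $j$ be the least positive integer with $c_j=1$. If $k\in I_j$, then none of $y_{k+1},\dots,y_{k+j}$ equals 1. The cyclic gaps of $I_j$ therefore lie between $j+1$ and 4. They are $(3,3)$, $(2,4)$ or $(2,2,2)$.

In the first case $j\le2$, and for $k\in I_j$ we have $y_i=y_{i+3}$ whenever $i\equiv k$ or $k+j\pmod3$. At the two remaining residues, $y_i-y_{i+3}$ takes opposite values. They are nonzero because the period is not 3. So $|I_3|=1$, contrary to (3.13).

In the other cases $j=1$, and after a translation $(y_0,y_1,y_2,y_3)=(1,0,1,0)$. The six differences $y_i-y_{i+3}$ are

$$1,\quad -y_4,\quad 1-y_5,\quad -1,\quad y_4,\quad y_5-1.$$

By (3.13), either $y_4=1$ or $y_5=0$. Both cannot hold, because the period is not 2. Thus $y$ differs from $(1,0,1,0,1,0)$ at exactly one residue. Then $|I_2|=1$, again contrary to (3.13). ∎

**THEOREM 1.** *Suppose that the Assumption holds with $\alpha\ge1/5$, or more generally that it holds with some $\alpha>0$ and that $E^{f,g}_{s_0}\tau\le5$ for every pure stationary pair. Let $(d,h)$ be the solution of (2.2) with $h(s_0)=0$. There is an integer $N$, depending only on $m$ and $\alpha$, such that for every $v_0\in C(S)$ the sequence (3.3) satisfies*

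$$|d_{n+1}-d|\le\|v_n-h\|\le2^{-\lfloor n/N\rfloor}\operatorname{sp}(v_0-h)\qquad(n\ge1).$$

**PROOF.** Take $M=4$. We claim that there is an $N\ge1$ such that $\operatorname{sp}x_N\le1/2$ for every admissible sequence of every game in $\mathcal G$.

Otherwise, for each $i$ there is an admissible sequence $x^{(i)}$, of some game in $\mathcal G$, with

$$\operatorname{sp}x^{(i)}_n>1/2\qquad(0\le n\le2i). \tag{3.14}$$

Along a subsequence, $x^{(i)}_{i+k}(s_0)\to y_k$ for every $k\in\mathbb Z$, and $y\in Y$. By Lemmas 6, 7 and 8, the closure of the set of translates of $y$ contains a constant sequence, with value $c\in[0,1]$, say.

Choose $L$ with $\kappa_L\le1/8$. There is a $k$ such that $|y_{k+n}-c|<1/8$ for $0\le n<L$. For large $i$ in the subsequence, the same inequalities hold for $x^{(i)}_{i+k+n}(s_0)$. Applying Lemma 4 to $x^{(i)}$ and to $-x^{(i)}$ from the index $i+k$, we obtain

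$$\|x^{(i)}_{i+k+L}-c\|\le\tfrac18+\kappa_L\le\tfrac14.$$

For large $i$ this contradicts (3.14), and the claim is proved.

By translation and rescaling, the claim gives $\operatorname{sp}x_{n+N}\le\frac12\operatorname{sp}x_n$ for every sequence satisfying (3.7). The theorem now follows from (3.6). ∎

The integer $N$ comes from a compactness argument, and we give no explicit value for it.

For a game with finitely many states and actions, Theorem 1 applies as soon as every pure stationary pair makes $s_0$ an aperiodic state, accessible from all states, with mean return time at most 5.

The hypothesis of Theorem 1 does not imply that of [10]. For example, let $S=\{0,1,2\}$, with forced moves $2\to1\to0$. At state 0, let player I either stay or jump to 1 or 2 with equal probabilities. Then (3.1) holds with $s_0=0$, $m=4$ and $\alpha=1/4$. But from state 0, a Markov policy can avoid any prescribed state at any prescribed positive time.

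**THEOREM 2.** *Suppose that the Assumption and (3.2) hold; for $\alpha<1$ one may take $M=\lceil1/\alpha\rceil-1$. For every $v_0\in C(S)$ there is a periodic sequence $(d_n^*,v_n^*)$, of least period at most $\binom{M}{\lfloor M/2\rfloor}$, such that*

$$|d_n-d_n^*|+\|v_n-v_n^*\|\to0.$$

**PROOF.** After an increasing affine change of scale, $x_n=T^nv_0-h-nd$ is admissible. The limits of the sequences $(x_{n_i+k}(s_0))_k$, where $n_i\to\infty$, form a nonempty closed invariant subset of $Y$. By Lemma 6 one of these limits has a period $p\le\binom{M}{\lfloor M/2\rfloor}$. We may take the corresponding $n_i$ in a single residue class modulo $p$.

Fix $L$, and apply Lemma 4 to $w_n=\pm(x_{n_i-L+n}-x_{n_{i'}-L+n})$. It gives

$$\limsup_{i,i'\to\infty}\|x_{n_i}-x_{n_{i'}}\|\le\kappa_L.$$

As $L$ is arbitrary, $x_{n_i}$ converges uniformly. The same argument shows that $\|x_{n_i+p}-x_{n_i}\|\to0$.

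Return to the original scale, and let $x^*=\lim x_{n_i}$. The map $\widetilde Tx=T(h+x)-h-d$ is nonexpansive and sends $x_n$ to $x_{n+1}$. Hence $\widetilde T^px^*=x^*$, and

$$\|x_{n_i+n}-\widetilde T^nx^*\|\le\|x_{n_i}-x^*\|\qquad(n\ge0).$$

So $x_n$ is uniformly asymptotic to a sequence of period $p$. The same is then true of $v_n=h+x_n-x_n(s_0)$ and of $d_{n+1}=Tv_n(s_0)$. ∎

## 4. Games in which the approximations oscillate

We now construct games from sequences with property $(W_M)$. In this section $M$ is any positive integer, and (3.2) is not assumed.

**LEMMA 9.** *Let $y$ be a sequence of zeros and ones with least period $p\ge5$ and property $(W_M)$, and let $0<\alpha<1/M$. There is a game with $2^p-2$ states and $p$ actions for each player such that*

(a) *for some $m$, (3.1) holds for all stationary pairs, pure or not;*

(b) *the method (3.3) with $v_0=T0$ gives $d_n=y_{n+1}-y_n$ for $n\ge2$, and $(d_n,v_n)_{n\ge2}$ has least period $p$.*

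**PROOF.** Let $S$ be the family of nonempty proper subsets of $\mathbb Z_p$, and let $s_0=\{k:y_k=1\}$. In state $s$, player I chooses $k\in s$ and player II chooses $l\notin s$. To have $A=B=\mathbb Z_p$, treat any other choice as a fixed permitted one.

For $k\ne l$ put

$$S(k,l)=\{s\in S:k\in s,\ l\notin s\}.$$

Since $l-k$ is not a period of $y$, we have $c_{l-k}=1$. By $(W_M)$ there is a least $i=i(k,l)$ in $\{1,\dots,M\}$ with $y_{k-i}=1$ and $y_{l-i}=0$. The translate $s_0+i(k,l)-1$ then belongs to $S(k-1,l-1)$.

Choose $0<\varepsilon<1$ with $(1-\varepsilon)^M/M>\alpha$. After the choices $k$ and $l$, the game makes one of two moves:

* with probability $1-\varepsilon$, a *regular* move to $s_0+i(k,l)-1$;
* with probability $\varepsilon$, a move to a uniformly chosen member of $S(k-1,l-1)$.

The support of the transition is exactly $S(k-1,l-1)$. Let $\chi_n(s)=1$ if $n\in s$, and $\chi_n(s)=0$ otherwise. Define

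$$r(s,k,l)=\int\chi_0\,dq(\cdot|s,k,l)-\chi_0(s).$$

We first prove (b). If $n+1\in s$, player I can choose $k=n+1$, and the next state surely contains $n$. If $n+1\notin s$, player II can choose $l=n+1$, and the next state surely omits $n$. Therefore

$$T(\chi_n-\chi_0)=\chi_{n+1}-\chi_0.$$

With $v_0=T0$ we get $T^nv_0=\chi_{n+1}-\chi_0$. Since $\chi_n(s_0)=y_n$, it follows that $d_n=y_{n+1}-y_n$ for $n\ge2$. A periodic sequence has the same least period as its sequence of differences. This proves (b).

For (a), fix any stationary pair. A regular move always leads to a state $s_0+i$ with $0\le i<M$. In such a state with $i\ge1$, every permitted $(k,l)$ has $i(k,l)\le i$, so another regular move leads to $s_0+i'$ with $0\le i'<i$. Thus $s_0$ is visited during any $M$ consecutive regular moves, and

$$E_s\tau\le M(1-\varepsilon)^{-M}<1/\alpha\qquad(s\in S). \tag{4.1}$$

In particular there is just one recurrent class, and it contains $s_0$.

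Suppose that this class has period $D\ge2$. Let $R_i$, $i\in\mathbb Z_D$, be its cyclic classes, with moves from $R_i$ to $R_{i+1}$. Call a pair $(k,l)$ with $k\neq l$ an *arc*, with tail $k$ and head $l$. Let $\mathcal A_i$ be the set of arcs with $S(k,l)\subset R_i$.

For each $s\in R_i$, some choices $k\in s$ and $l\notin s$ have positive probability, and then $(k-1,l-1)\in\mathcal A_{i+1}$. So no $\mathcal A_i$ is empty. Applying this observation to the states $\{k\}$ and $\mathbb Z_p\setminus\{l\}$, we find that

$$(k,l)\in\mathcal A_i\ \Longrightarrow\ k-1\text{ is a tail and }l-1\text{ is a head in }\mathcal A_{i+1}. \tag{4.2}$$

Consequently, the number of tails in $\mathcal A_i$ and the number of heads are both independent of $i$, and every residue is a tail in some $\mathcal A_i$. Moreover,

$$(k,l)\in\mathcal A_i,\quad(k',l')\in\mathcal A_{i'},\quad i\ne i'\ \Longrightarrow\ k'=l\ \text{ or }\ l'=k, \tag{4.3}$$

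since otherwise the state $\{k,k'\}$ would belong to both $R_i$ and $R_{i'}$.

Suppose first that $\mathcal A_0$ has at least two tails and at least two heads. Then it contains arcs $(k,l)$ and $(k',l')$ with $k\ne k'$ and $l\ne l'$. By (4.3), every arc in another $\mathcal A_i$ is $(l,k')$ or $(l',k)$. So all tails outside $\mathcal A_0$ lie in $\{l,l'\}$, and $\mathcal A_0$ has exactly two tails. This gives $p\le4$.

Suppose next that every $\mathcal A_i$ has only one tail, or that every $\mathcal A_i$ has only one head. Take $(k,l)\in\mathcal A_0$. By (4.2), $(k-n,l-n)\in\mathcal A_n$ for all $n\ge0$. For $0<n<p$ this arc is not in $\mathcal A_0$, since it shares neither its tail nor its head with $(k,l)$. So (4.3) gives $n\equiv\pm(k-l)\pmod p$ for all these $n$, and $p\le3$.

Both cases contradict $p\ge5$. The recurrent class is therefore aperiodic, and by (4.1),

$$q^{(n)}(\{s_0\}|s,f,g)\to1/E_{s_0}\tau>\alpha\qquad(s\in S).$$

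The sets $\{(f,g):\min_sq^{(n)}(\{s_0\}|s,f,g)>\alpha\}$ are open, increase with $n$, and cover the compact set of stationary pairs. One of them is the whole set, which proves (a). ∎

Let $p(\alpha)$ be the largest least period of the limit sequence in Theorem 2, over all $v_0$ and all games satisfying the Assumption with the given $\alpha$ and some $m$. Theorem 1 says that $p(\alpha)=1$ for $\alpha\ge1/5$.

**THEOREM 3.** (i) *For every $0<\alpha<1/5$ there is a game with 30 states and five actions for each player such that (3.1) holds, for some $m$, for all stationary pairs, while the sequence $d_n$ obtained from $v_0=T0$ does not converge. Thus $p(\alpha)=1$ if and only if $\alpha\ge1/5$.*

(ii) *As $\alpha\to0$,*

$$\frac1\alpha-O\Big(\sqrt{\tfrac1\alpha\log\tfrac1\alpha}\Big)\le\log_2p(\alpha)\le\frac1\alpha .$$

**PROOF.** (i) The sequence obtained by repeating $1,0,0,0,0$ has least period 5 and property $(W_5)$. Apply Lemma 9.

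(ii) Put $M=\lceil1/\alpha\rceil-1$, so that $1/(M+1)\le\alpha<1/M$. Theorem 2 gives $p(\alpha)\le2^M$. For the lower bound we use words with equal numbers of ones, a known device for producing long cycles in monotone systems (see, for instance, [5]). For large $M$ put

$$\ell=\big\lceil\sqrt{M\log M}\,\big\rceil,\qquad \nu=\lceil\log_2(2\ell)\rceil,\qquad L=\ell+\nu+2,\qquad n=\lfloor M/L\rfloor-1.$$

At most $\ell2^{\ell-\nu}\le2^{\ell-1}$ binary words of length $\ell$ contain $\nu$ consecutive ones. Among the remaining words we can choose $J\ge2^{\ell-1}/(\ell+1)$ with the same number of ones. For each chosen word $w$, form the block $0\,1^\nu\,0\,w$, of length $L$.

Arrange these blocks in a de Bruijn cycle of order $n$. This is a cyclic sequence of $J^n$ blocks in which every string of $n$ blocks occurs exactly once. Let $y$ be the resulting binary sequence, of period $p=LJ^n$.

Every interval of length $M$ contains $n$ consecutive whole blocks. For $j\not\equiv0\pmod p$, we show that these blocks contain an index $k$ with $y_k=1$ and $y_{k+j}=0$.

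If $L$ does not divide $j$, consider the run $1^\nu$ in one of the blocks. The word $1^\nu$ occurs in $y$ only at its prescribed place in each block. The translate of this run by $j$ therefore contains a zero.

If $L$ divides $j$, the string of $n$ blocks differs from its translate in some block. The two different blocks have equally many ones, so the first has a one at some place where the second has a zero.

Hence $y$ has least period $p$ and property $(W_M)$. By Lemma 9,

$$\log_2p(\alpha)\ge n\log_2J\ge\Big(\frac ML-2\Big)\big(L-O(\log M)\big)=M-O\big(\sqrt{M\log M}\big).$$

This proves (ii). ∎

By (4.1), the mean return times in the games of part (i) are at most $5(1-\varepsilon)^{-5}$, where $\varepsilon$ may be arbitrarily small. So the bound 5 on the mean return time in Theorem 1 cannot be replaced by any larger number.

## 5. Markov policies for one player

The threshold disappears if Markov policies are retained for just one player. As in [10], a Markov policy $\pi=(f_1,\dots,f_m)$ of player I uses the Borel map $f_i:S\to P_A$ at stage $i$.

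**THEOREM 4.** *Suppose that, for some $m\ge1$, $\alpha>0$ and $s_0\in S$,*

$$q^{(m)}(\{s_0\}|s,\pi,g)\ge\alpha$$

*for all $s\in S$, all Markov policies $\pi$ of player I and all stationary policies $g:S\to P_B$ of player II. Then (2.2) has a unique solution with $h(s_0)=0$, and for every $v_0\in C(S)$,*

$$|d_{n+1}-d|\le\|v_n-h\|\le\{1-(\alpha/m)^m\}^{\lfloor n/(2m)\rfloor}\operatorname{sp}(v_0-h)\qquad(n\ge1).$$

*The same holds with the players interchanged.*

**PROOF.** The Assumption of Section 3 holds, so Lemmas 3, 4 and 5 apply. By Lemma 1, choose a Borel map $g$ such that $g(s)$ is optimal for player II in the game defining $Th(s)$. Then $x_n=T^nv_0-h-nd$ satisfies

$$x_{n+1}(s)\le\max_\mu\int x_n\,dq(\cdot|s,\mu,g(s)).$$

Lemma 1 gives a maximizing $\mu$ as a Borel function of $(s,\lambda)$, and we substitute $\lambda=g(s)$. Doing this $m$ times, we find for each $n$ a Markov policy $\pi$ with

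$$x_{n+m}(s)\le\int x_n\,dq^{(m)}(\cdot|s,\pi,g). \tag{5.1}$$

Put $\rho=(\alpha/m)^m\le\alpha$. We show that $\operatorname{sp}x_{2m}\le(1-\rho)\operatorname{sp}x_0$. This is clear if $x_0$ is constant. Otherwise rescale so that $\min x_0=0$ and $\max x_0=1$, and write $\max x_{2m}=1-\alpha c$ with $c\ge0$.

If $c\ge1$, then $\operatorname{sp}x_{2m}\le1-\alpha\le1-\rho$. Let $c<1$. For $0\le n<m$, (5.1) gives

$$1-\alpha c\le\max x_{n+m}\le1-\alpha\{1-x_n(s_0)\},$$

so that $1-x_n(s_0)\le c$. Lemmas 3 and 4, applied to $w_n=1-x_n$, give $x_m\ge\rho(1-c)$. The same lower bound holds for $x_{2m}$, and hence

$$\operatorname{sp}x_{2m}\le1-\alpha c-\rho(1-c)\le1-\rho.$$

The argument may be started at any index, and (3.6) gives the estimate. Interchanging the players and changing signs gives the last assertion. ∎
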